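# Limits of High-Order Dimensionality: No Fixed Order of Dimension Augmentation Solves Unit-Disk Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-definite relaxation (SDR) of sensor network localization (SNL) is a second-order dimension augmentation, and it recovers exactly the universally rigid frameworks. We ask whether some fixed higher order recovers almost every globally rigid unit-disk framework in the plane. The answer is no. For every even $D$ we construct an open set of planar unit-disk frameworks with three anchors and $n=O(D^2)$ sensors. Almost all of them are globally rigid, and the augmentation of order $D$ fails on all of them. Thus order $\Omega(\sqrt n)$ can be necessary, although the graph is only a chain of 4-cliques. The failure persists if non-adjacent nodes are required to be out of range, and under the usual distance-maximizing regularization. Consequently, in random networks with constant mean degree and a constant fraction of anchors, every fixed order misses a positive fraction of the uniquely localizable sensors.

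## 1 Introduction

In the SNL problem, the positions of some sensors must be computed from the positions of a few anchors and from measured distances. In the unit-disk model, a distance is measured exactly when it is at most a radius $r$. The problem is well posed when the framework is globally rigid, which means that the measurements admit only one solution.

Lei, Zhang and Ye [12] classify methods for SNL by their *order of dimension augmentation*, the largest number of original variables multiplied together to form a new variable. They show that first order usually leaves the unit-disk loss non-convex. Second order gives the convex SDR of Biswas and Ye [3], and fourth order gives Nie's relaxation [14]. They regard second order as sufficient, because it is exact for universally rigid frameworks and these are common in the unit-disk model.

This leaves the frameworks that are globally but not universally rigid. Since the model draws its sensors from a density, exceptional placements can be ignored. We therefore ask:

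*Is there a fixed order of dimension augmentation that solves almost every globally rigid unit-disk framework in the plane?*

We prove that there is none.

**Related works**

So and Ye [17] characterized the exactness of the SDR, and Shamsi et al. [16] proved exactness for random networks with a large enough radius. Connelly, Gortler and Theran [4] showed that every generically globally rigid graph has an open set of placements on which the SDR succeeds. Gouveia and Pong [8] compared sparse fourth-order and second-order relaxations. The higher orders form Lasserre's hierarchy [10], and each globally rigid framework is solved at some finite order [11]. For recent progress on first-order augmentation with complete graphs, see [5, 18].

The closest negative results are of two kinds. Saxe [15] proved NP-hardness of graph realization, and Aspnes, Goldenberg and Yang [1] proved hardness for unit-disk graphs, even with a unique solution. Grigoriev [9] proved an unconditional linear lower bound on the order needed for the knapsack problem, which distance constraints can encode. In the plane, such encodings rely on exact coincidences, such as collinear nodes or parallel segments. The resulting instances have probability zero in the unit-disk model. To our knowledge, no unbounded lower bound was known on a set of unit-disk frameworks of positive measure.

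Our construction starts from a knapsack constraint, as in [9]. The description of a chain of cliques by reflections is standard in distance geometry [13]. The operator in Lemma 3.6 borrows the idea of error diffusion from quantization [6].

**Our contributions**

- Theorem 3.2 gives an unconditional $\Omega(\sqrt n)$ lower bound on the order, valid on an open set of planar unit-disk frameworks with maximum degree five.
- The main tool, Lemma 3.6, transports low-degree identities between nearby chains of rigid motions. It lets a relaxed solution survive a perturbation that destroys all the false realizations from which it was built.
- In Section 4 we show that the regularization of [2] does not repair the failure, and we derive consequences for random networks.

**Outline of the paper**

Section 2 fixes the definitions. Section 3 states and proves the main theorem. Section 4 treats regularization and random networks, and Section 5 concludes.

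## 2 Preliminaries

We identify $\mathbb R^2$ with $\mathbb C$. The true position of a node $v$ is $s_v$. The symbol $x_v$ is a variable in $\mathbb R^2$ if $v$ is a sensor, and the constant $s_v$ if $v$ is an anchor. The *unit-disk graph* joins two nodes, not both anchors, when $\|s_u-s_v\|\le r$. Each edge gives a polynomial
$$q_{uv}=\|x_u-x_v\|^2-\|s_u-s_v\|^2 .$$
The framework is *globally rigid* if $s$ is the only real common zero of these polynomials. In a *unit-disk SNL case* $(U,r,n,a)$, the anchors $a$ are given and $n$ sensors are drawn independently and uniformly from the region $U$.

A *solution of order* $D=2t$ is a linear functional $L$ on the real polynomials in $x$ of degree at most $D$ such that
$$L(1)=1,\qquad L(P^2)\ge0\quad(\deg P\le t),\qquad L(q_{uv}P)=0\quad(\deg P\le D-2)\tag{1}$$
for all edges $uv$. Order $D$ *solves* the framework if every such $L$ satisfies $L(x_v)=s_v$ for all $v$.

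For $D=2$, the values $L(x_u)$ and $L(x_u^Tx_v)$ range over the zero-loss solutions of the SDR. For $D=4$, the Cauchy–Schwarz inequality shows that (1) describes the optimal set of the dense relaxation in [14].

Let $\mathcal W$ consist of $1$ and the polynomials $\|x_u-x_v\|^2-r^2$ with $\|s_u-s_v\|>r$. We call $L$ *range-consistent* if $L(wP^2)\ge0$ whenever $w\in\mathcal W$ and $\deg(wP^2)\le D$. The *spread* is $\Phi(x)=\sum\|x_u-x_v\|^2$, summed over all unordered pairs of nodes.

The group $SE(2)$ consists of the maps $\gamma(y)=Uy+\tau$ with $|U|=1$, which we also view as real $3\times3$ matrices. We use two spaces of functions on it:

- $\mathcal P_k$, the polynomials of degree at most $k$ in the entries of $\gamma$ and $\gamma^{-1}$;
- $\mathcal T_k\subset\mathcal P_k$, the trigonometric polynomials of degree at most $k$ in $\arg U$.

Both are invariant under inversion and under left and right multiplication of the argument. Function spaces are real. A complex function is said to lie in one if its real and imaginary parts do.

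We also use **Gottlieb's theorem** [7]: if $i\le j\le M-i$, the inclusion matrix of the $i$-subsets against the $j$-subsets of an $M$-set has rank $\binom Mi$.

## 3 Failure of Every Fixed Order

### 3.1 Ladders and the Main Theorem

A *ladder* has rungs $0,1,\dots,\ell$, each a pair of distinct nodes, and two further nodes: a sensor $z$ and an anchor $a$. Rung $0$ consists of two anchors, and the other rungs consist of sensors. Any two nodes in the same rung or in consecutive rungs are joined, unless both are anchors. The sensor $z$ is joined to both nodes of rung $\ell$ and to $a$.

Let $R_j$ be the reflection in the line through rung $j$. For $e\in\{0,1\}^{\ell+1}$, the *folding* $e$ places each node $v$ of rung $j$ at
$$x_v=R_0^{e_0}R_1^{e_1}\cdots R_{j-1}^{e_{j-1}}(s_v),\tag{2}$$
where $z$ counts as rung $\ell+1$. Since $R_j$ fixes rung $j$, two consecutive rungs are moved by one isometry. Hence a folding preserves every edge length except possibly that of $za$.

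**Lemma 3.1.** *Almost every placement of a ladder is globally rigid.*

*Proof.* In any solution, the union of two consecutive rungs is moved by an isometry. Successive isometries agree on a rung, so they are equal or differ by its reflection. Thus every solution is a folding.

Fix $e\neq0$ and put $\gamma=R_0^{e_0}\cdots R_\ell^{e_\ell}$. For almost all rungs $\gamma$ is not the identity, because its first factor varies independently of the others. For almost all $s_a$ we then have $\gamma^{-1}(s_a)\ne s_a$. Almost no $s_z$ is equidistant from these two points, so the folding changes the length of $za$. There are finitely many $e$. ∎

**Theorem 3.2.** *There is an absolute constant $C_0$ with the following property. For every even $D\geq 2$ there are $n\le C_0D^2$ and a non-empty open set $\mathcal O_D$ of placements of three anchors and $n$ sensors in the plane such that, for $r=3/2$:*

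*(a) Every placement in $\mathcal O_D$ has a ladder as its unit-disk graph, and almost every one is globally rigid.*

*(b) Every placement in $\mathcal O_D$ has a range-consistent solution $L$ of order $D$ with $L(\Phi)>\Phi(s)$ and with $\|L(x_v)-s_v\|>rD/10$ for some sensor $v$.*

The proof passes through three placements. In a *flat* ladder, the edge $za$ imposes a knapsack constraint with many real solutions, and we average over them. In a slightly *tilted* ladder, the foldings generate a rich set of motions, while the knapsack variables still act linearly. There we construct a positive functional and identify the kernel of its moment matrix. Finally we perturb all nodes arbitrarily. Continuity alone does not preserve positivity, because the moment matrix is singular. We use the rich set of motions to transport its kernel exactly.

A solution restricts to a solution of every lower order. We may therefore assume that $D=2t$ exceeds a large absolute constant.

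### 3.2 The Flat and Tilted Ladders

Put
$$m=8t,\qquad M=2m,\qquad K=2^{6t}(4t^2+2),\qquad \delta=\tfrac1{10},$$
and let $J$ be the least integer with $2^J>2K$. Then $J=O(t)$.

We never fold at rung $0$, and we fold at rungs $2j-1$ and $2j$ together or not at all. Such a pair of rungs is a *switch*. When it is on, it contributes the motion $R_{2j-1}R_{2j}\in SE(2)$. The ladder consists of $M$ consecutive *blocks* of $3J+1$ switches, so
$$n=4M(3J+1)+1=O(D^2).$$

Place $z$ at $0$ and $a$ at $s_a=1+i\delta/2$. Give the nodes of rung $j$ the abscissae $j-\ell-1\pm\frac1{10}$. Rung $0$ and the first rung of every switch lie on the real axis. The second rungs depend on a small parameter $\eta\ge0$.

- The first $3J$ switches of a block form three groups of $J$, with centers $0,1,0$ respectively. For $0\le j<J$, the second rung of the $j$th switch of a group lies on the line through the center at angle $-2^{j-1}\eta$. This switch is the rotation by $2^j\eta$ about the center.
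- The second rung of the last switch of block $B$ is horizontal, at height $-\delta/2$ if $B\le m$ and $\delta/2$ if $B>m$. This switch is the translation by $i\delta$ or $-i\delta$, respectively.

The placement is *flat* if $\eta=0$ and *tilted* if $\eta>0$. In the flat placement all ladder edges are shorter than $1.3$. All other pairs, except rung $0$, have horizontal distance at least $1.8$. Thus the unit-disk graph of every nearby placement is the ladder.

Let $\Lambda=\{0,1\}^{3J+1}$ be the set of settings of one block, and let $\Omega=\Lambda^M$. A *system* is a tuple $g=(g_1,\dots,g_M)$ of maps $g_B:\Lambda\to SE(2)$. Every placement defines a system: $g_B(\lambda_B)$ is the ordered product of the switches of block $B$ that are on.

Through (2), polynomials in $x$ become functions on $\Omega$. When $z$ and $a$ are in the positions above, $q_{za}$ becomes
$$h_g(\lambda)=\bigl|g_1(\lambda_1)\cdots g_M(\lambda_M)(0)-s_a\bigr|^2-|s_a|^2,\tag{3}$$
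and all other $q_{uv}$ become zero.

Let $V_g(p,k)$ be the span of the products $\prod_B f_B(\lambda_B)$ in which at most $p$ factors are arbitrary and each remaining factor has the form $f\circ g_B$ with $f\in\mathcal T_k$. We call the remaining factors *tame*. Clearly
$$V_g(p,k)\,V_g(p',k')\subset V_g(p+p',k+k').$$

Write $g_B(\lambda_B)$ as $y\mapsto U_By+\tau_B$. A node of block $B$ is placed at
$$\sum_{C<B}U_1\cdots U_{C-1}\tau_C+U_1\cdots U_{B-1}\,y(\lambda_B)$$
for some function $y$. The same holds for $z$, with $B=M+1$ and $y=0$. Each term has at most one factor that is not tame. Hence
$$\text{every polynomial of degree at most }k\text{ in }x\text{ lies in }V_g(k,k).\tag{4}$$

A system is *unisolvent* if, for each $B$, no nonzero element of $\mathcal P_K$ vanishes on $g_B(\Lambda)$. This is an open condition.

**Lemma 3.3.** *For small $\eta>0$, the tilted system is unisolvent.*

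*Proof.* The product of the rotations by $\varphi_1,\varphi_2,\varphi_3$ about $0,1,0$ has
$$U=e^{i(\varphi_1+\varphi_2+\varphi_3)},\qquad \tau=e^{i\varphi_1}(1-e^{i\varphi_2}).$$
These products cover all motions with $|\tau|\le2$. On them, any $f\in\mathcal P_K$ is a trigonometric polynomial of degree at most $K$ in each $\varphi_j$. The set $g_B(\Lambda)$ contains a grid with $2^J>2K$ distinct values of each angle. If $f$ vanishes on this grid, it vanishes whenever $|\tau|\le2$, and so $f=0$. ∎

### 3.3 Positivity for the Tilted Ladder

In this subsection $g$ is the tilted system, and we omit it from the notation.

Write $\lambda=(\omega,\beta)$. Here $\omega$ records all rotation switches. The bit $\beta_B$ is the state of the translation switch if $B\le m$, and its complement if $B>m$. The rotation part $U_B$ does not depend on $\beta$, and
$$x_z-s_a=y(\omega)+\sum_B v_B\beta_B,\qquad v_B=i\delta\,U_1\cdots U_B,\qquad y\in V(1,1).\tag{5}$$

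Every function on $\Omega$ is a multilinear polynomial in $\beta$ whose coefficients are functions of $\omega$. Tame factors do not involve $\beta$. Therefore an element of $V(p,k)$ has degree at most $p$ in $\beta$, and its coefficients lie in $V(p,k)$.

**Lemma 3.4.** *If $F=hQ$ lies in $V(t,t)$ and $Q$ has degree at most $t-2$ in $\beta$, then $Q\in V(4t,3t^2)$.*

*Proof.* For coefficients $(Q_A)$ indexed by the $j$-subsets of $\{1,\dots,M\}$, define
$$(\Delta_vQ)_{A'}=\sum_{B\in A'}v_BQ_{A'\setminus B},\qquad |A'|=j+1.$$
Put $v^A=\prod_{B\in A}v_B$. Dividing each coefficient indexed by $A$ by $v^A$ turns $\Delta_v$ into an inclusion matrix. For $j<t$, Gottlieb's theorem thus gives a left inverse of $\Delta_v$ whose entries are constant multiples of $v^A/v^{A'}$. Each $U_B$ occurs in this ratio with exponent between $-t$ and $t$, so the entries lie in $V(0,t)$. The same holds for $\Delta_{\bar v}$.

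Let $Q^{(j)}$ denote the part of $Q$ of degree $j$. By (5) and $\beta_B^2=\beta_B$,
$$F^{(j+2)}=\Delta_v\Delta_{\bar v}Q^{(j)}+Z_j,$$
where the coefficients of $Z_j$ are combinations of those of $Q^{(j+1)}$ and $Q^{(j+2)}$ with multipliers in $V(2,2)$.

Suppose that the coefficients of $F$, $Q^{(j+1)}$ and $Q^{(j+2)}$ lie in $V(p,k)$. Applying the two left inverses shows that those of $Q^{(j)}$ lie in $V(p+2,k+2t+2)$. Start from $(p,k)=(t,t)$ and descend from $j=t-2$ to $j=0$. All coefficients of $Q$ then lie in $V(3t,3t^2)$. The monomials in $\beta$ add at most $t$ arbitrary factors. ∎

Let $\mu$ be the uniform distribution on the $\beta\in\{0,1\}^M$ with $|\beta|:=\sum_B\beta_B\in\{m,m+1\}$. Let $E_0$ be the expectation on $\Omega$ under which $\omega$ is uniform and $\beta$ independently has law $\mu$.

**Lemma 3.5.** *For small $\eta>0$ there is a linear functional $E_\eta$ on the functions on $\Omega$, tending to $E_0$ as $\eta\to0$, such that:*

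*(i) $E_\eta(1)=1$, and $E_\eta(hF)=0$ for all $F\in V(6t,4t^2)$.*

*(ii) $E_\eta(wF^2)>0$ for all $w\in\mathcal W$ and all $F\in V(t,t)\setminus hV(4t,3t^2)$.*

*Proof.* Let $\Pi_k$ be the space of multilinear polynomials in $\beta$ of degree at most $k$, viewed as functions on $\{0,1\}^M$.

At $\eta=0$, foldings preserve abscissae and do not depend on $\omega$. Hence every $w\in\mathcal W$ is strictly positive on $\Omega$. Moreover $x_z=i\delta(|\beta|-m)$, so $h$ equals
$$h^*=\delta^2(|\beta|-m)(|\beta|-m-1).$$

Let $c\in\{m,m+1\}$. Gottlieb's theorem, applied to top-degree parts, shows that multiplication by $|\beta|-c$ is injective on $\Pi_k$ for $k<m$. For $k\le t$, it also shows that the restriction of $\Pi_k$ to $\{|\beta|=c\}$ has rank at least $\binom Mk$. By counting dimensions, the kernel of this restriction is $(|\beta|-c)\Pi_{k-1}$.

Apply these facts to the two values of $c$ in turn. Multiplication by $h^*$ is injective on $\Pi_{6t}$, and the elements of $\Pi_t$ that vanish on the support of $\mu$ form $h^*\Pi_{t-2}$. Fix a complement $\mathcal N_0$ of this subspace in $\Pi_t$. At $\eta=0$, each form $N\mapsto\mu(wN^2)$ is positive definite on $\mathcal N_0$.

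Now fix $\omega$. The function $h_\omega=h(\omega,\cdot)$ lies in $\Pi_2$ and tends to $h^*$ as $\eta\to0$. By injectivity, the subspace $h_\omega\Pi_{6t}$ tends to $h^*\Pi_{6t}$, and
$$\Pi_t=h_\omega\Pi_{t-2}\oplus\mathcal N_0$$
for small $\eta$. Project $\mu$ orthogonally onto the annihilator of $h_\omega\Pi_{6t}$, and rescale to total mass one. This gives a signed measure $\mu_\omega$ tending to $\mu$.

For $F=h_\omega Q+N$ in the decomposition above, $w(F^2-N^2)$ lies in $h_\omega\Pi_{6t}$. Therefore
$$\mu_\omega(wF^2)=\mu_\omega(wN^2).$$
For small $\eta$, this is positive unless $N=0$.

Let $E_\eta$ be the average of the $\mu_\omega$ over $\omega$. Then (i) holds, and $E_\eta(wF^2)\ge0$ on $V(t,t)$. Equality forces $F(\omega,\cdot)\in h_\omega\Pi_{t-2}$ for every $\omega$. In that case Lemma 3.4 gives $F\in hV(4t,3t^2)$. ∎

### 3.4 Transport to Nearby Ladders

After a generic perturbation, the translation switches also rotate. The positions then have high degree in $\beta$, and the argument above no longer applies. The next lemma replaces it.

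**Lemma 3.6.** *Let $g$ be unisolvent. For every system $g'$ close enough to $g$ there is an invertible linear operator $\Theta$ on the functions on $\Omega$, tending to the identity as $g'\to g$, such that $\Theta1=1$ and:*

*(i) $\Theta V_{g'}(p,k)=V_g(p,k)$ for all $p\le6t$ and $k\le4t^2$.*

*(ii) $\Theta(h_{g'}F)=h_g\,\Theta F$ for all $F\in V_{g'}(6t,4t^2)$.*

*Proof.* We change one block at a time and compose the resulting $M$ operators. The construction will be jointly continuous in $(g,g')$. So assume that the two systems differ only in block $B$.

Suppose that $B\le m$, and call $B,B+1,\dots,B+6t$ the *window*. The case $B>m$ is symmetric, with the window extending to the left and all products reversed. For $C$ in the window put $k_C=2^{B+6t-C}(4t^2+2)$. Then $k_C\le K$ and
$$k_C=4t^2+2+\sum_{C<C'\le B+6t}k_{C'}.\tag{6}$$

*Interpolation weights.* By unisolvence there are functions $\psi_{C,\nu}\in\mathcal P_{k_C}$, indexed by $\nu\in\Lambda$, with
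$$\sum_\nu\psi_{C,\nu}(\gamma)f(g'_C(\nu))=f(\gamma)\qquad(f\in\mathcal P_{k_C},\ \gamma\in SE(2)).$$
We obtain them from the pseudo-inverse of the evaluation matrix, so they depend continuously on $g'$. Define
$$c_C(\nu'\mid\nu,\gamma)=\mathbf 1[\nu'=\nu]+\psi_{C,\nu'}(\gamma)-\psi_{C,\nu'}(g'_C(\nu)).$$
As a function of $\gamma$, this lies in $\mathcal P_{k_C}$. It satisfies
$$\sum_{\nu'}c_C(\nu'\mid\nu,\gamma)f(g'_C(\nu'))=f(\gamma)\qquad(f\in\mathcal P_{k_C}),\tag{7}$$
$$c_C(\nu'\mid\nu,g'_C(\nu))=\mathbf 1[\nu'=\nu].\tag{8}$$

*The operator.* Let $\lambda,\lambda'\in\Omega$ agree outside the window. For $C$ in the window set
$$\gamma_C=\bigl(g'_B(\lambda'_B)\cdots g'_{C-1}(\lambda'_{C-1})\bigr)^{-1}g_B(\lambda_B)\cdots g_C(\lambda_C).$$
This is the motion that block $C$ would need to perform to cancel the error accumulated so far. Define
$$\Theta F(\lambda)=\sum_{\lambda'}F(\lambda')\prod_{C=B}^{B+6t}c_C(\lambda'_C\mid\lambda_C,\gamma_C),\tag{9}$$
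where the sum runs over all such $\lambda'$. If $g'=g$, repeated use of (8) shows that $\Theta$ is the identity. By continuity, $\Theta$ is invertible for $g'$ near $g$.

*A polynomial block absorbs the error.* Let $C$ be in the window. Suppose that $F$ is obtained by substituting $g'_C(\lambda_C)$ for the $C$th argument of a function $\tilde F$ that lies in $\mathcal P_{4t^2+2}$ in that argument. We claim that
$$\Theta F(\lambda)=\sum_{\lambda'_B,\dots,\lambda'_{C-1}}\tilde F(\lambda_{<B},\lambda'_B,\dots,\lambda'_{C-1},\gamma_C,\lambda_{>C})\prod_{C'=B}^{C-1}c_{C'}(\lambda'_{C'}\mid\lambda_{C'},\gamma_{C'}).\tag{10}$$

In (9), fix all summation variables except $\lambda'_C$. Neither $\gamma_C$ nor the earlier weights depend on $\lambda'_C$. For $C'>C$, the motion $\gamma_{C'}$ has the form $\alpha\,g'_C(\lambda'_C)^{-1}\alpha'$ with $\alpha,\alpha'$ fixed. By (6), the product of $F$ and the later weights is therefore an element of $\mathcal P_{k_C}$ evaluated at $g'_C(\lambda'_C)$. By (7), summing over $\lambda'_C$ replaces this argument by $\gamma_C$.

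After this replacement, $\gamma_{C+1}$ equals $g_{C+1}(\lambda_{C+1})=g'_{C+1}(\lambda_{C+1})$. By (8), only $\lambda'_{C+1}=\lambda_{C+1}$ contributes. The same then holds for $C+2$, and so on to the end of the window. This proves (10). Taking $F=1$ and $C=B$ gives $\Theta1=1$.

*Proof of (i).* Let $F$ be one of the products spanning $V_{g'}(p,k)$, and let $S$ index its arbitrary factors. The window has more than $p$ blocks. Let $C$ be its first block outside $S$, so that $B,\dots,C-1\in S$.

In each term of (10), the weights depend on $\lambda$ only through $\lambda_S$. Also $\gamma_C=\alpha\,g_C(\lambda_C)$, where $\alpha$ depends on $\lambda$ only through $\lambda_S$. Every tame factor other than the $C$th belongs to a block where $g'$ and $g$ agree. Since $\mathcal T_k$ is left invariant, for each fixed $\lambda_S$ the function $\Theta F$ is a sum of products of factors that are tame for $g$. Hence $\Theta F\in V_g(p,k)$.

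By unisolvence, the tame factors of each block form a space of dimension $2k+1$ for both systems. So $V_{g'}(p,k)$ and $V_g(p,k)$ have equal dimension, and the inclusion is an equality.

*Proof of (ii).* Keep $F$ and $C$ as above. By (3), $h_{g'}$ lies in $\mathcal P_2$ as a function of the motion of block $C$. Thus (10) also applies to $h_{g'}F$. In every term of (10), the definition of $\gamma_C$ makes the product of all $M$ motions equal to $g_1(\lambda_1)\cdots g_M(\lambda_M)$. The extra factor is therefore $h_g(\lambda)$. ∎

### 3.5 Proof of the Main Theorem

*The two strict inequalities.* Consider $E_0$ on the flat ladder. Each $\beta_B$ has the same mean $\bar\beta>1/2$. The first rung of block $m+1$ therefore has mean displacement
$$\delta m\bar\beta>D/5>rD/10 .$$

The spread is $(n+3)^2$ times the sum of the variances, over the nodes, of the abscissae and of the heights. Foldings do not change the abscissae. The true heights have variance at most $\delta^2/4$. A node of block $B\le m$ has mean height within $\delta/2$ of $\delta\bar\beta(B-1)$. These blocks have equal size and contain nearly half of the nodes. So the mean heights have variance at least $c\,\delta^2m^2$, for an absolute $c>0$. By convexity, $E_0(\Phi)>\Phi(s)$ for large $D$.

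Fix $\eta>0$ so small that the graph is still the ladder, Lemmas 3.3 and 3.5 apply, and both strict inequalities hold for $E_\eta$ on the tilted ladder. Let $g$ be its system. Choose $\mathcal N$ with
$$V_g(t,t)=\mathcal N\oplus\bigl(V_g(t,t)\cap h_gV_g(4t,3t^2)\bigr).$$
By Lemma 3.5(ii), each form $N\mapsto E_\eta(wN^2)$ is positive definite on $\mathcal N$.

*The functional.* Take any placement near the tilted one. After a similarity close to the identity, we may assume that $z$ and $a$ have not moved. This preserves (1) and changes $r$ by a factor close to one. Let $g'$ be the resulting system, take $\Theta$ from Lemma 3.6, and set
$$L(F)=E_\eta(\Theta F).$$
We apply $L$ to polynomials through the foldings of the new placement.

We have $L(1)=1$. Lemmas 3.5(i) and 3.6 give
$$L(h_{g'}F)=0\qquad\text{for all }F\in V_{g'}(6t,4t^2).\tag{11}$$
By (4), all the equalities in (1) follow.

*Positivity.* Let $F\in V_{g'}(t,t)$. Write $\Theta F=N+h_gQ$ with $N\in\mathcal N$ and $Q\in V_g(4t,3t^2)$. By Lemma 3.6,
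$$F=N'+h_{g'}Q',\qquad N'=\Theta^{-1}N\in V_{g'}(t,t),\qquad Q'=\Theta^{-1}Q\in V_{g'}(4t,3t^2).$$
Let $w'$ be the function on $\Omega$ that an element of $\mathcal W$ defines for the new placement. Then
$$w'(F^2-N'^2)=h_{g'}\cdot w'Q'(F+N').$$
The factor after $h_{g'}$ lies in $V_{g'}(5t+2,\,3t^2+t+2)\subset V_{g'}(6t,4t^2)$. By (11),
$$L(w'F^2)=E_\eta\bigl(\Theta\bigl(w'\,(\Theta^{-1}N)^2\bigr)\bigr).$$

The right side is a quadratic form in $N$ on the fixed finite-dimensional space $\mathcal N$. As the placement tends to the tilted one, it tends to the positive definite form $E_\eta(wN^2)$. Since $\mathcal W$ is finite, all these forms are positive definite on an open neighborhood $\mathcal O_D$ of the tilted placement. By (4), $L$ is a range-consistent solution of order $D$ there.

After shrinking $\mathcal O_D$, the graph and the two strict inequalities persist by continuity. This proves (b), and Lemma 3.1 gives (a). ∎

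*Remark.* For a globally rigid placement in $\mathcal O_D$, no false folding satisfies all the measurements. The functional $L$ is then a signed combination of configurations, none of which, apart from the true one, is a solution. No polynomial of degree at most $D/2$ exposes the negative coefficients through its square.

## 4 Consequences for Regularization and Random Networks

The regularization in [2] favors solutions with large spread. Lei, Zhang and Ye [12] ask whether some regularization can make the SDR solve all globally rigid frameworks. This particular one cannot, even at high order and outside a set of measure zero.

**Corollary 4.1.** *For a placement in $\mathcal O_D$, every maximizer of $L(\Phi)$ over the solutions of order $D$ has $L(x)\ne s$. The same holds over the range-consistent solutions.*

*Proof.* Suppose that $L(x)=s$, and put $y_v=x_v-s_v$. Along every edge, $L(\|y_u-y_v\|^2)=L(q_{uv})=0$. The graph is connected and $y_v=0$ at the anchors. By the Cauchy–Schwarz inequality, $L(\|y_v\|^2)=0$ for all $v$. Hence $L(\Phi)=\Phi(s)$, which is not the maximum by Theorem 3.2(b). ∎

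Call a sensor *uniquely localizable* if it has the same position in all planar solutions of the SNL problem.

**Corollary 4.2.** *Fix an even $D$.*

*(a) There is a unit-disk SNL case with three anchors and at most $C_0D^2$ sensors in which, with positive probability, the framework is globally rigid and order $D$ does not solve it.*

*(b) Fix $\rho,\kappa>0$. Draw $n$ sensors and $\lfloor\kappa n\rfloor$ anchors independently and uniformly from the unit square, and let $r=\sqrt{\rho/n}$. There is $c=c(D,\rho,\kappa)>0$ such that, with probability tending to one, some solution of order $D$ misplaces at least $cn$ uniquely localizable sensors by more than $rD/10$ each.*

*Proof.* For (a), take a bounded open box inside $\mathcal O_D$ and a region $U$ containing all of its node positions. By Fubini's theorem, the anchors can be fixed so that almost every choice of sensors in the box is globally rigid.

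For (b), rescale this box to radius $r$. It fits, with a margin larger than $r$, in a square cell of side $Ar$, where $A$ depends only on $D$. The unit square contains $\Omega(n)$ disjoint cells. Call a cell *good* if its nodes form exactly one globally rigid placement from the translated box.

The numbers of sensors and anchors in a cell converge to independent Poisson variables with positive means. Given these numbers, the positions are uniform. So each cell is good with probability bounded away from zero. Moving one node changes the number of good cells by at most two. By the bounded differences inequality, at least $cn$ cells are good with probability tending to one.

Each good cell holds a connected component of the network, and its sensors are uniquely localizable. Take the product of the functionals from Theorem 3.2 on these components and evaluation at the true positions elsewhere. This product satisfies the equalities in (1). Its moment matrix is a principal submatrix of a Kronecker product of positive semi-definite matrices. It is therefore a solution of order $D$, and it misplaces a sensor in every good cell by more than $rD/10$. ∎

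## 5 Conclusions and Future Work

No fixed order of dimension augmentation closes the gap between universal and global rigidity in the planar unit-disk model, even if placements of probability zero are discarded. Since each globally rigid framework is solved at some order [11], infinitely many different orders occur as the least successful one.

The following questions remain open.

- **The exact growth of the order.** We do not claim that $\sqrt n$ is optimal. The doubling in (6) forces blocks of $\Theta(D)$ sensors. A version of Lemma 3.6 with $K$ polynomial in $D$ would raise the bound to $\Omega(n/\log n)$.
- **The size of the hard set.** Our continuity arguments give no useful estimate of the measure of $\mathcal O_D$, or of the constant in Corollary 4.2(b). It would be interesting to know how fast the fraction of missed sensors decays with $D$.
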